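# Probabilistic reachable and invariant sets for linear systems with arbitrarily dependent disturbance: the optimal scaling of the robust sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear discrete-time systems with $n$ states and $m$ disturbance inputs are considered. Only the marginal laws of the disturbance are known, and the dependence between its samples is arbitrary. It is proved that the robust reachable and invariant sets for an origin-symmetric convex disturbance set, suitably scaled, are probabilistic reachable and invariant with violation level $\epsilon$. If the norm of the disturbance is integrable, the smallest scaling valid for all systems and horizons is its conditional value-at-risk at tail level $\epsilon/n$. For Gaussian marginals and ellipsoidal disturbance sets, with $m\le n$ and $m\epsilon/n\le 1/2$, the level improves to $m\epsilon/n$, and this is optimal when $m$ divides $n$. In particular, for $m=n$, a set that is robustly invariant for the Gaussian confidence ellipsoid of level $1-\delta$, with $\delta\le 1/(2e)$, is probabilistic invariant with violation level $e\delta$ under every temporal dependence. The constant $e$ cannot be reduced.

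## 1 Introduction

Stochastic model predictive control relies on probabilistic reachable and invariant sets to turn chance constraints into deterministic ones [15,12]. Their robust counterparts are much easier to obtain, since a mature theory is available for them [4]. It is therefore natural to take a confidence region of the disturbance, to compute a robust set for it, and to ask what probability this set guarantees.

For independent disturbances, Hewing, Carron, Wabersich and Zeilinger [9] gave conditions under which the confidence level carries over to the robust invariant set. This correspondence is the basis of the predictive controller in [23]. Fiacchini and Alamo [8] removed independence. From bounds on the correlation matrices they construct a correlation bound, which inflates the covariance of the disturbance, and they obtain the correspondence with the Chebyshev level. Their sets grow as $\epsilon^{-1/2}$ when the violation level $\epsilon$ decreases. Results that exploit the tails of the disturbance use further information on its joint law: joint normality [8,10], conditional sub-Gaussianity [1], independence [24], or samples of whole trajectories [5]. With marginal information only, Boole's inequality is available, but its loss grows with the horizon.

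For sums of scalar variables with given marginals, the worst dependence is well understood in risk theory. The conditional value-at-risk bounds the quantiles of the sum, and this bound is asymptotically attained [17,18,16]. These results apply to one half-space at a time. They do not bound the probability of leaving a robust reachable set, which may have infinitely many supporting half-spaces.

This paper determines what the correspondence of [9,8] becomes when nothing is known about the dependence. Let the disturbance set be the unit ball of a norm, and let $R$ be the norm of one sample, assumed integrable.

* For every norm and every law of $R$, it is sufficient to scale the robust sets by the conditional value-at-risk of $R$ at tail level $\epsilon/n$ (Theorems 1 and 2). The state dimension thus takes the place of the horizon in Boole's inequality.
* For the Euclidean norm and Gaussian marginals, with $m\le n$, the level $m\epsilon/n$ is sufficient as long as it does not exceed $1/2$. For $m=n$ the loss due to the dimension disappears. The same holds for spherical marginals that satisfy a condition on their tail.
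* The first scaling is the smallest one valid for all systems. So is the second when $m$ divides $n$ (Theorem 3).
* For Gaussian marginals and fixed dimensions, the resulting reachable sets are also optimal for each individual system, among closed convex sets, up to a factor that tends to one as $\epsilon\to0$ (Proposition 3).

The proofs use a pathwise bound on the amount by which the state exceeds the robust set. Its coefficients come from classical determinant arguments. The main new step is an inequality for semidefinite matrices (Property 2), which gives the exact constant in the Gaussian case.

*Notation:* The Euclidean norm is $|\cdot|$, its unit ball in $\mathbb R^m$ is $\mathbb B^m$, and $a_+=\max\{a,0\}$. Sums of sets are Minkowski sums. The support function of $K$ is $h_K$. For $K=-K$ compact and convex, and $x$ in the span of $K$,
$$\|x\|_K=\min\{s\ge0: x\in sK\}=\sup\{v^\top x: h_K(v)\le1\}.$$
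Let $R\ge0$ be integrable with quantile function $F^{-1}$, and let $\beta\in(0,1)$. Its upper quantile is $Q_\beta(R)=F^{-1}(1-\beta)$, and its conditional value-at-risk is
$$C_\beta(R)=\frac1\beta\int_{1-\beta}^1F^{-1}(u)\,du=\min_{t}\Big\{t+\frac1\beta \mathrm E(R-t)_+\Big\},\tag{1}$$
where the minimum is attained at $t=Q_\beta(R)$, see [19]. The norm of a vector with law $\mathcal N(0,I_m)$ is denoted $\chi_m$, and $\gamma_\beta$ is the value that a standard normal variable exceeds with probability $\beta$. A random vector is spherical if its law is invariant under orthogonal maps. The relation $w\preceq_{\rm cx}\xi$ means that $\mathrm E\phi(w)\le \mathrm E\phi(\xi)$ for every convex $\phi$.

## 2 Excess bound

The system under study is
$$x_{k+1}=Ax_k+Gw_k,\tag{2}$$
with $x_k\in\mathbb R^n$ and $w_k\in\mathbb R^m$. Let $W=-W\subset\mathbb R^m$ be compact and convex with nonempty interior. The response to the disturbance and the robust reachable sets are given by
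$$z_{k+1}=Az_k+Gw_k,\qquad \mathcal R_{k+1}=A\mathcal R_k+GW,\tag{3}$$
with $z_0=0$ and $\mathcal R_0=\{0\}$. Thus $x_k=A^kx_0+z_k$.

**Remark 1.** All the hypotheses in the sufficient conditions below concern one $w_k$ at a time. The sequence need not be stationary or mixing, its correlations are unknown, and $A$ need not be stable.

The role played by the correlation bound in [8] is taken here by the following notion.

**Definition 1 (Excess bound).** The number $d$ is an excess bound at the threshold $t\ge0$ if
$$\mathrm E\big(\|z_k\|_{\mathcal R_k}-t\big)_+\le d\qquad\text{for all }k\ge1.$$

### 2.1 Computation of an excess bound

Fix $k$ and write $M_i=A^{k-1-i}G$ for $0\le i<k$, so that
$$z_k=\sum_iM_iw_i,\qquad K:=\mathcal R_k=\sum_iM_iW,\qquad h_K(v)=\sum_ih_W(M_i^\top v).$$
If $h_K(v)\le1$, then $v^\top z_k-t\le v^\top z_k-t\,h_K(v)$. Hence
$$\|z_k\|_K-t\le\sup_{h_K(v)\le1}\ \sum_i\Big((M_i^\top v)^\top w_i-t\,h_W(M_i^\top v)\Big).\tag{4}$$
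The maximizing direction depends on the whole disturbance sequence. The first property allows the supremum to be taken term by term, at a total cost that does not depend on $k$.

**Property 1.** *Let $M_0,\dots,M_{k-1}\in\mathbb R^{n\times m}$ be arbitrary and $K=\sum_iM_iW$.*

*(i) There are $c_i\ge0$ with $\sum_ic_i\le n$ such that $h_K(v)\le1$ implies $h_W(M_i^\top v)\le c_i$ for all $i$.*

*(ii) If $W=\mathbb B^m$, there are $m\times m$ matrices $P_i\succeq0$ with $\sum_i\operatorname{tr}P_i\le n$ such that $h_K(v)\le1$ implies $M_i^\top v\in P_i\mathbb B^m$ for all $i$.*

Claim (i) is a form of the bound on the total sensitivity used in coreset constructions [13,22]. Claim (ii) is an instance of Lewis' lemma [14]. Proofs are included for completeness.

*Proof.* The vectors $M_i^\top v$ depend only on the projection of $v$ on the span of $K$. Restricting to this span, which can only decrease $n$, one may suppose that $K$ has nonempty interior.

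(i) Choose $v_1,\dots,v_n$ in the compact set $\{h_K\le1\}$ so as to maximize $|\det(v_1,\dots,v_n)|$. By Cramer's rule, every $v$ in this set equals $\sum_ja_jv_j$ with $|a_j|\le1$. Since $h_W$ is a norm,
$$h_W(M_i^\top v)\le c_i:=\sum_jh_W(M_i^\top v_j).$$
Moreover $\sum_ic_i=\sum_jh_K(v_j)\le n$.

(ii) Consider the compact convex set of the matrices $\sum_iM_iO_i$, where each $O_i\in\mathbb R^{m\times n}$ has operator norm at most one. Let $L=\sum_iM_iO_i$ maximize $|\det L|$ on this set. The maximum is positive, since the set contains a positive multiple of $\sum_iM_iM_i^\top\succ0$.

For any $L'$ in the set, $\det(I+s(L^{-1}L'-I))\le1$ for $s\in[0,1]$. Differentiating at $s=0$ gives $\operatorname{tr}(L^{-1}L')\le n$.

Take polar decompositions $L^{-1}M_i=V_iP_i$, where $P_i\succeq0$, the operator norm of $V_i$ is at most one, and $V_i^\top L^{-1}M_i=P_i$. The choice $L'=\sum_iM_iV_i^\top$ yields $\sum_i\operatorname{tr}P_i\le n$.

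Finally, let $h_K(v)\le1$ and $y=L^\top v$. Then $|y|\le\sum_i|M_i^\top v|\le1$, and $M_i^\top v=(L^{-1}M_i)^\top y=P_iV_i^\top y\in P_i\mathbb B^m$. ∎

A first excess bound follows, valid for every norm.

**Proposition 1.** *Let $t\ge0$. If $\mathrm E(\|w_k\|_W-t)_+\le d$ for all $k$, then $nd$ is an excess bound at the threshold $t$.*

*Proof.* For all $u$ and $w$ one has $u^\top w-t\,h_W(u)\le h_W(u)(\|w\|_W-t)_+$. Then (4) and Property 1(i) give, for every realization,
$$\big(\|z_k\|_K-t\big)_+\le\sum_ic_i\big(\|w_i\|_W-t\big)_+.$$
The claim follows by taking expectations. ∎

The case $t=0$ alone would only justify enlarging the sets $n$ times. Subtracting the threshold first transfers the factor $n$ from the size of the sets to the probability.

Proposition 1 allows every large sample to point in the most harmful direction, which spherical marginals do not permit. To exploit this, the $i$-th term of (4) has to be bounded by a quantity proportional to $\operatorname{tr}P_i$, with no loss when $P_i=I$. The next property serves this purpose.

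**Property 2.** *Let $P\succeq0$, $|\theta|=1$ and $p=\theta^\top P\theta$. There is $D\in[0,p]$ such that*
$$(1+s)\,\theta^\top Pv-|Pv|\le ps+Ds(s-1)\tag{5}$$
*for all $s\ge0$ and all $v$ with $|v|\le1$.*

*Proof.* For $|v|\le1$ define
$$a=\theta^\top Pv,\qquad \sigma=\big(|Pv|-a\big)^{1/2},\qquad \eta=\big(|Pv|-2a+p\big)^{1/2}.$$
The number $\sigma$ is real because $|\theta|=1$. The number $\eta$ is real because $|Pv|\ge v^\top Pv$, which gives
$$\eta^2\ge(v-\theta)^\top P(v-\theta).\tag{6}$$
Note that $a-p=\sigma^2-\eta^2$.

Let $v'$ be a second vector with $|v'|\le1$, and let $a',\sigma',\eta'$ be the corresponding numbers. From (6) and the Cauchy–Schwarz inequality for the form $P$,
$$|Pv|\ge v'^\top Pv=(v'-\theta)^\top P(v-\theta)+a+a'-p\ge a+a'-p-\eta\eta'.$$
Subtracting $a$ gives $\sigma^2\ge\sigma'^2-\eta'^2-\eta\eta'$. If $\sigma'\ge\sigma$, it follows that
$$(\sigma'-\sigma)^2\le\sigma'^2-\sigma^2\le(\eta+\eta')^2.$$
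Therefore $\sigma'-\eta'\le\sigma+\eta$ for all $v$ and $v'$, the case $\sigma'<\sigma$ being trivial.

Let $\tau$ be the infimum of $\sigma+\eta$ over the unit ball. Then $\tau\ge0$, and the choice $v=0$ shows that $\tau\le\sqrt p$. The last inequality gives $|\sigma-\tau|\le\eta$ for every $v$. Squaring, and using $\eta^2=\sigma^2-a+p$, one obtains
$$a\le p-\tau^2+2\tau\sigma.$$
The left-hand side of (5) equals $sa-\sigma^2$, and
$$sa-\sigma^2\le sp-s\tau^2+2s\tau\sigma-\sigma^2\le sp+\tau^2(s^2-s).$$
Thus (5) holds with $D=\tau^2$. ∎

The important point is that $D$ does not depend on $s$. The correction in (5) is nonpositive for $s\le1$ and nonnegative for $s\ge1$, so that the two ranges can offset each other on average.

**Proposition 2.** *Let $W=\mathbb B^m$ and $t>0$. Suppose that $w_k\preceq_{\rm cx}\xi$ for all $k$, where $\xi$ is spherical and $R=|\xi|$ has finite second moment. Then*
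$$\frac nm\,\max\Big\{\mathrm E(R-t)_+,\ \frac1t\,\mathrm E(R-t)_+^2\Big\}\tag{7}$$
*is an excess bound at the threshold $t$.*

*Proof.* For $P\succeq0$ define
$$\phi_P(w)=\max_{|v|\le1}\big(w^\top Pv-t|Pv|\big).$$
This function is convex and nonnegative, and it vanishes for $|w|\le t$. From (4) and Property 1(ii), for every realization,
$$\big(\|z_k\|_K-t\big)_+\le\sum_i\phi_{P_i}(w_i).\tag{8}$$

Write $\xi=R\Theta$, with $\Theta$ uniform on the unit sphere and independent of $R$, and set $S=(R-t)_+/t$. Fix a unit vector $\theta$, and let $p$ and $D$ be as in Property 2. Then
$$\phi_P(R\theta)\le t\big((p-D)S+DS^2\big).$$
Since $0\le D\le p$, taking the expectation in $R$ gives
$$\mathrm E\,\phi_P(R\theta)\le t\,(\theta^\top P\theta)\max\{\mathrm ES,\mathrm ES^2\}.$$
The mean of $\Theta^\top P\Theta$ is $\operatorname{tr}P/m$. By the convexity of $\phi_{P_i}$,
$$\mathrm E\,\phi_{P_i}(w_i)\le\mathrm E\,\phi_{P_i}(\xi)\le\frac{\operatorname{tr}P_i}{m}\;t\max\{\mathrm ES,\mathrm ES^2\}.$$
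Summing over $i$ in (8), and using $\sum_i\operatorname{tr}P_i\le n$, proves the claim. ∎

The maximum in (7) equals its first term when
$$\mathrm E(R-t)_+^2\le t\,\mathrm E(R-t)_+.\tag{9}$$
In the Gaussian case this holds from the median onwards.

**Property 3.** *If $m\ge2$ and $\beta\le1/2$, then $R=\chi_m$ satisfies (9) at $t=Q_\beta(\chi_m)$.*

*Proof.* The median of a gamma law with shape $\alpha$ and unit scale exceeds $\alpha-1/3$, see [6]. Hence $t^2\ge m-2/3$. After the substitution $R=t(1+s)$, condition (9) reads
$$\int_0^\infty s(s-1)g(s)\,ds\le0,\qquad g(s)=(1+s)^{m-1}e^{-t^2(s+s^2/2)}.$$

Let $f(s)=e^{-\frac43(s+s^2/2)}$. The ratio $g(s)/((1+s)f(s))$ is nonincreasing, because its logarithmic derivative is
$$\frac{m-2}{1+s}-\Big(t^2-\frac43\Big)(1+s)\le0.$$
The factor $s(s-1)$ changes sign only at $s=1$, from negative to positive. It is then enough to prove the inequality with $(1+s)f$ in place of $g$.

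Put $\mu_j=\int_0^\infty s^jf(s)\,ds$. Since $(1+s)f=-\frac34f'$, integration by parts gives
$$\int_0^\infty s(s-1)(1+s)f(s)\,ds=\tfrac34(2\mu_1-\mu_0),\qquad \mu_1+\mu_2=\tfrac34\mu_0.$$
From $\mu_2\ge\mu_1^2/\mu_0$, the ratio $y=\mu_1/\mu_0$ satisfies $y+y^2\le3/4$. Thus $y\le1/2$, as required. ∎

The last step is the argument behind Birnbaum's bound on the Mills ratio [3].

## 3 Probabilistic reachable and invariant sets

Given $\epsilon\in(0,1)$, three kinds of marginal information are considered. Each specifies an integrable variable $R\ge0$ and a tail level $\beta$.

**(A) Arbitrary marginals.** $W$ is arbitrary, $\Pr\{\|w_k\|_W>s\}\le\Pr\{R>s\}$ for all $k$ and $s$, and $\beta=\epsilon/n$.

**(B) Spherical marginals.** $W=\mathbb B^m$ with $m\le n$, and $w_k\preceq_{\rm cx}\xi$ for all $k$, where $\xi$ is spherical. Here $R=|\xi|$ and $\beta=m\epsilon/n$. It is required that $t=Q_\beta(R)$ is positive and satisfies (9).

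**(C) Gaussian marginals.** $W=\mathbb B^m$ with $m\le n$, and $w_k\preceq_{\rm cx}\xi$ for all $k$, where $\xi\sim\mathcal N(0,I_m)$. Here $R=\chi_m$, and it is required that $\beta=m\epsilon/n\le1/2$.

Case (C) includes $w_k\sim\mathcal N(0,\Gamma_k)$ with unknown $\Gamma_k\preceq I$. A general covariance bound is absorbed in $G$, and then $GW$ is the usual covariance ellipsoid.

### 3.1 Probabilistic reachable sets

The definition is that of [9,8].

**Definition 2 (Probabilistic reachable set).** The sets $\Omega_k$ are probabilistic reachable for (2), with violation level $\epsilon$, if $\Pr\{x_k\in\Omega_k\}\ge1-\epsilon$ for all $k\ge1$ whenever $x_0\in\Omega_0$.

**Theorem 1.** *Suppose that (A), (B) or (C) holds, and let $\rho\ge C_\beta(R)$. For every $A$ and $G$, and every joint law of the disturbance sequence, the sets $\rho\mathcal R_k$ are probabilistic reachable with violation level $\epsilon$. Moreover,*
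$$C_\epsilon\big(\|z_k\|_{\mathcal R_k}\big)\le C_\beta(R)\qquad\text{for all }k\ge1.\tag{10}$$

*Proof.* Let $t=Q_\beta(R)$. In all three cases,
$$d=\frac\epsilon\beta\,\mathrm E(R-t)_+=\epsilon\,\big(C_\beta(R)-t\big)$$
is an excess bound at the threshold $t$. In case (A) this is Proposition 1, and in case (B) it is Proposition 2. In case (C) it follows from Proposition 2 and Property 3 if $m\ge2$. If $m=1$ it follows from Proposition 1, because $(|w|-t)_+$ is convex in $w$.

By (1), $C_\epsilon(\|z_k\|_{\mathcal R_k})\le t+d/\epsilon=C_\beta(R)$, which is (10). Since $Q_\epsilon\le C_\epsilon$, it follows that $\Pr\{\|z_k\|_{\mathcal R_k}>\rho\}\le\epsilon$. Finally, $x_0\in\rho\mathcal R_0$ means that $x_k=z_k$. ∎

**Remark 2.** Two special cases are elementary. Let $W=\mathbb B^m$ and $\mathrm E\,w_kw_k^\top\preceq I$, and set $\Sigma=\mathrm E\,z_kz_k^\top$. Minkowski's inequality gives $(v^\top\Sigma v)^{1/2}\le h_{\mathcal R_k}(v)$, that is, $\Sigma^{1/2}\mathbb B^n\subseteq\mathcal R_k$. Hence $\rho=\sqrt{n/\epsilon}$ is valid by Chebyshev's inequality, and $\rho=Q_\epsilon(\chi_n)$ is valid if the sequence is centred and jointly Gaussian. With Gaussian marginals alone, $z_k$ need not be Gaussian, and its covariance yields only the first value.

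**Remark 3.** The proofs use no relation among the matrices $M_i$. Theorem 1 therefore extends to time-varying systems and to affine disturbance feedback. In cases (A) and (B), and in case (C) under its stated restrictions, it also extends to a linear output, with $n$ replaced by the number of outputs. If $W=[-1,1]^m$, each component of each $w_i$ can be treated as a separate scalar input. In case (A) it is then enough that $R$ dominates the absolute value of every component.

### 3.2 Probabilistic invariant sets

**Definition 3 (Probabilistic invariant set, [12]).** A set $\Omega$ is probabilistic invariant for (2), with violation level $\epsilon$, if $\Pr\{x_k\in\Omega\}\ge1-\epsilon$ for all $k\ge1$ and every $x_0\in\Omega$.

**Theorem 2.** *Suppose that (A), (B) or (C) holds, and let $\rho\ge C_\beta(R)$. Every Borel set $\Omega$ that satisfies the robust invariance condition*
$$A\Omega+\rho\,GW\subseteq\Omega\tag{11}$$
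*is probabilistic invariant with violation level $\epsilon$, for every joint law of the disturbance sequence. The initial state may be random in $\Omega$ and may depend on the disturbance.*

*Proof.* The argument is that of [9,8]. Since
$$A^{k+1}\Omega+\rho\mathcal R_{k+1}=A\big(A^k\Omega+\rho\mathcal R_k\big)+\rho\,GW,$$
condition (11) gives $A^k\Omega+\rho\mathcal R_k\subseteq\Omega$ by induction. Thus $x_k\in\Omega$ on the event $\{z_k\in\rho\mathcal R_k\}$, and Theorem 1 applies. ∎

Any method for computing robust invariant sets can then be used unchanged. In the Gaussian case the result can be stated directly in terms of confidence regions.

**Corollary 1.** *Let $W=\mathbb B^m$ with $m\le n$, and let every $w_k$ have law $\mathcal N(0,I_m)$. Choose $\rho$ such that $\Pr\{|w_k|>\rho\}=\delta\le1/(2e)$. For every joint law, the sets $\rho\mathcal R_k$ are probabilistic reachable, and every Borel set satisfying (11) is probabilistic invariant, with violation level $e\,(n/m)\,\delta$.*

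*Proof.* A classical property of laws with increasing hazard rate [2] is used. The density of $R=\chi_m$ is log-concave, so $H(r)=-\ln\Pr\{R>r\}$ is convex. Moreover, $H(R)$ has the standard exponential law. With $t=Q_\beta(R)$, Jensen's inequality gives
$$H\big(C_\beta(R)\big)\le\mathrm E\{H(R)\mid R>t\}=\ln(1/\beta)+1.$$
That is,
$$C_\beta(\chi_m)\le Q_{\beta/e}(\chi_m).\tag{12}$$
If $e(n/m)\delta\ge1$ there is nothing to prove. Otherwise, apply Theorems 1 and 2 in case (C) with $\beta=e\delta$. ∎

**Remark 4.** Suppose that the marginals are only sub-Gaussian, that is, $\mathrm E\,e^{v^\top w_k}\le e^{|v|^2/2}$ for all $v$. Then $\Pr\{|w_k|>\sqrt m+s\}\le e^{-s^2/2}$ for $s\ge0$, see [11]. Hence (A) holds with $W=\mathbb B^m$ and $R=\sqrt m+\chi_2$, and (12) shows that $\rho=\sqrt m+\sqrt{2\ln(en/\epsilon)}$ is valid. No conditional assumption is needed.

### 3.3 Optimality

The next theorem shows that the scalings above cannot be reduced. Its proof combines a bank of slow filters with the tail couplings used for scalar sums [18,16].

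**Theorem 3.** *Let $\epsilon\in(0,1)$ and let $R\ge0$ be integrable. Suppose that either*

*(i) $W$ is arbitrary and $q=n$, or*

*(ii) $W=\mathbb B^m$ and $q=n/m$ is an integer.*

*Let $0\le\rho<C_{\epsilon/q}(R)$. Then there are a Schur stable $A$, a matrix $G$, a compact convex set $\Omega\ni0$ satisfying (11), and a stationary sequence $\{w_k\}$ such that, for $x_0=0$ and some $k$,*
$$\Pr\{x_k\notin\rho\mathcal R_k\}\ge\Pr\{x_k\notin\Omega\}>\epsilon.$$
*Each $\|w_k\|_W$ has the law of $R$, and in case (ii) each $w_k$ is spherical.*

*Proof.* Case (ii) is treated first.

*The system.* Split the state into blocks $x^{(0)},\dots,x^{(q-1)}\in\mathbb R^m$. For $\lambda\in(0,1)$, let
$$x^{(0)}_{k+1}=\lambda x_k^{(q-1)}+w_k,\qquad x^{(l)}_{k+1}=\lambda x_k^{(l-1)}\quad(1\le l<q).$$
The matrix $A$ has spectral radius $\lambda$. The set
$$\Omega=\Big\{x:\ |x^{(l)}|\le\frac{\rho\lambda^l}{1-\lambda^q}\ \text{ for }0\le l<q\Big\}$$
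satisfies (11) and contains the origin. It therefore contains every $\rho\mathcal R_k$.

*The disturbance.* By the continuity of $\beta\mapsto C_\beta(R)$, there is $\beta\in(\epsilon/q,1/q)$ with $C_\beta(R)>\rho$. Take the following independent variables:

* $\Theta$, uniform on the unit sphere of $\mathbb R^m$;
* $U_0,U_1,\dots$, uniform on $(0,1)$;
* $J$, equal to each of $0,\dots,q-1$ with probability $\beta$, and to a symbol $*$ otherwise.

Define
$$w_i=\begin{cases}F^{-1}(1-\beta U_i)\,\Theta&\text{if }J\ne*\text{ and }i\equiv J\pmod q,\\ F^{-1}\big((1-\beta)U_i\big)\,\Theta&\text{otherwise.}\end{cases}$$
For each $i$ the first alternative has probability $\beta$, so the argument of $F^{-1}$ is uniform on $(0,1)$ and independent of $\Theta$. Hence $w_i$ is spherical and $|w_i|$ has the law of $R$. The sequence is stationary, since a time shift only permutes the equally likely values $0,\dots,q-1$ of $J$.

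*The violation.* Let $k=Nq$. Condition on $J=j\neq *$, and choose $l\equiv-1-j\pmod q$. Then
$$x_k^{(l)}=\sum_{s=0}^{N-1}\lambda^{l+sq}\,w_{k-1-l-sq}=\lambda^l\,\Theta\sum_{s=0}^{N-1}\lambda^{sq}Y_s,$$
where the $Y_s\ge0$ are independent and identically distributed with mean $C_\beta(R)$.

Choose $b$ so large that $\mu=\mathrm E\min\{Y_s,b\}>\rho$, and put
$$Z=(1-\lambda^q)\sum_{s=0}^{N-1}\lambda^{sq}\min\{Y_s,b\}.$$
If $Z>\rho$, then $x_k\notin\Omega$. The mean of $Z$ is $(1-\lambda^{Nq})\mu$, and its variance is at most $b^2(1-\lambda^q)$. Taking first $\lambda$ close to one and then $N$ large, Chebyshev's inequality gives $\Pr\{Z>\rho\}>\epsilon/(q\beta)$. Summing over the $q$ values of $j$ gives $\Pr\{x_k\notin\Omega\}>\epsilon$.

For case (i), choose $w^*$ on the boundary of $W$ and a vector $f$ with $f^\top w^*=h_W(f)=1$. Take the matrix $A$ and the scalar sequence $\{\zeta_i\}$ constructed above for $m=1$ and $q=n$. Set $G=e_1f^\top$ and $w_i=\zeta_iw^*$, where $e_1$ is the first coordinate vector. Then $\|w_i\|_W=|\zeta_i|$, $Gw_i=\zeta_ie_1$ and $GW=[-1,1]e_1$. The trajectories and the sets are those of the scalar-input construction. ∎

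Consequently, $C_\beta(R)$ is exactly the smallest scaling valid for all systems in case (A). The same is true in cases (B) and (C) when $m$ divides $n$. When it does not, adding idle states to the construction shows that the smallest scaling lies between $C_{\epsilon/\lfloor n/m\rfloor}(R)$ and $C_{m\epsilon/n}(R)$.

**Corollary 2.** *If $m$ divides $n$, the constant $e$ in Corollary 1 cannot be replaced by a smaller one, even for stable systems, stationary disturbances and small $\delta$.*

*Proof.* Let $R=\chi_m$ and $t=Q_\beta(R)$. Given $R>t$, the variable $t(R-t)$ has a density proportional to
$$(1+y/t^2)^{m-1}e^{-y-y^2/(2t^2)},\qquad y>0.$$
As $\beta\to0$, dominated convergence shows that this law tends to the standard exponential one and that its mean tends to one. Hence $\Pr\{R>C_\beta(R)\}/\beta\to1/e$.

For $0<c<e$ and small $\delta$, it follows that $\Pr\{R>C_{c\delta}(R)\}<\delta$, that is, $Q_\delta(R)<C_{c\delta}(R)$. Apply Theorem 3(ii) with $\rho=Q_\delta(R)$ and $\epsilon=c(n/m)\delta$. ∎

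**Remark 5.** Some restriction on $\beta$ is necessary in (C). Let $n=m=2$, and let $G$ select one component of $w_k$. The scalar-input construction requires $\rho\ge C_{\epsilon/2}(\chi_1)$. As $\epsilon\to1$ this value tends to $1.271\ldots$, whereas $C_\epsilon(\chi_2)$ tends to $\sqrt{\pi/2}=1.253\ldots$

Theorem 3 concerns the worst system. The last proposition shows that, for Gaussian marginals, the robust sets have the right shape for every system.

**Proposition 3.** *Let $A$ and $G$ be arbitrary, $W=\mathbb B^m$, $0<\epsilon<1/2$ and $k\ge1$. Let $\Omega$ be nonempty, closed and convex. Consider sequences whose marginals are $\mathcal N(0,I_m)$.*

*(i) If $\Pr\{z_k\in\Omega\}\ge1-\epsilon$ for all such sequences, then $\gamma_\epsilon\mathcal R_k\subseteq\Omega$.*

*(ii) If the same bound holds only for all such sequences that are uncorrelated in time, and $4k\epsilon<1$, then $\gamma_{2k\epsilon}\mathcal R_k\subseteq\Omega$.*

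*(iii) If $\Omega$ is probabilistic invariant with violation level $\epsilon$ for one such sequence, then (11) holds with $\rho=\gamma_\epsilon$.*

*Proof.* Fix $v\in\mathbb R^n$. For $i<k$, choose orthogonal matrices $O_i$ with $O_i^\top M_i^\top v=|M_i^\top v|e_1$. Let $w_i=\sigma_iO_i\xi$, where $\xi\sim\mathcal N(0,I_m)$ and the signs $\sigma_i$ are independent of $\xi$. Later samples are taken independent and standard Gaussian. When all the signs equal $+1$, one has $v^\top z_k=h_{\mathcal R_k}(v)\,\xi_1$.

(i) Take all $\sigma_i=1$. Then $\Pr\{h_{\mathcal R_k}(v)\xi_1>h_\Omega(v)\}\le\epsilon$, so that $h_\Omega(v)\ge\gamma_\epsilon h_{\mathcal R_k}(v)$. Since $v$ is arbitrary, the inclusion follows.

(ii) Take a Sylvester–Hadamard matrix whose order lies in $[k,2k)$. Let the signs be the first $k$ entries of a uniformly chosen row. The columns are orthogonal, so $\mathrm E\,w_iw_j^\top=0$ for $i\ne j$. The row of ones is chosen with probability greater than $1/(2k)$. Therefore $\Pr\{h_{\mathcal R_k}(v)\xi_1>h_\Omega(v)\}\le2k\epsilon$, and one concludes as in (i).

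(iii) For $x_0\in\Omega$, the first step gives $\Pr\{v^\top Ax_0+v^\top Gw_0>h_\Omega(v)\}\le\epsilon$. Hence $v^\top Ax_0+\gamma_\epsilon|G^\top v|\le h_\Omega(v)$ for all $v$, which is (11). ∎

By (12) and the tail bound in Remark 4, the scaling of case (C) is at most
$$\sqrt m+\sqrt{2\ln\frac{en}{m\epsilon}}.$$
For fixed $n$ and $m$, its ratio to $\gamma_\epsilon$ tends to one as $\epsilon\to0$. By (i), the sets of Theorem 1 are then asymptotically the smallest closed convex ones, uniformly in $A$, $G$ and $k$.

Claim (ii) concerns sequences that satisfy the correlation hypothesis of [8] with any decay rate. It shows that, for a fixed horizon and $\epsilon\to0$, even the absence of correlation gives no gain to leading order. The smaller sets available for weakly correlated Gaussian processes rest on joint normality. A related insensitivity of scalar tail risk to correlation is studied in [7].

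Claim (iii) and Corollary 1 together show that invariant sets designed for white noise tolerate any dependence.

**Corollary 3.** *Let $m\le n$, and let $\Omega$ be nonempty, closed and convex. Suppose that $\Omega$ is probabilistic invariant, with violation level $\epsilon_0\in(0,1/2)$, for independent $\mathcal N(0,I_m)$ disturbances. If $\delta=\Pr\{\chi_m>\gamma_{\epsilon_0}\}\le1/(2e)$, then $\Omega$ is probabilistic invariant with violation level $e(n/m)\delta$ for every sequence with the same marginals.*

For a single disturbance input, this level is $2en\epsilon_0$.

## 4 Numerical examples

The values in this section are rounded evaluations of the formulas above. No simulation is involved.

### 4.1 Two states and two inputs

Consider the first example in the arXiv version of [8], with
$$A=\begin{bmatrix}0.25&0\\0.1&0.3\end{bmatrix},\qquad GG^\top=\begin{bmatrix}7.8381&-2.3983\\-2.3983&4.2422\end{bmatrix}.$$
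The correlation bound reported there is $2.49\,GG^\top$. The reachable sets of [8, Proposition 2] are thus $\rho\mathcal R_k$ with $\rho=\sqrt{4.98/\epsilon}$. Case (C) gives
$$\rho=t+\frac1\epsilon\int_t^\infty e^{-r^2/2}\,dr,\qquad t=\sqrt{2\ln(1/\epsilon)}.$$

| Scaling $\rho$ | Information used | $\epsilon=0.1$ | $\epsilon=0.01$ | $\epsilon=0.001$ |
|---|---|---|---|---|
| [8, Proposition 2] | covariance and correlation bounds | 7.06 | 22.3 | 70.6 |
| Remark 2 | covariance bound | 4.47 | 14.1 | 44.7 |
| Theorem 1 | Gaussian marginals | 2.55 | 3.34 | 3.97 |
| Remark 2 | jointly Gaussian sequence | 2.15 | 3.03 | 3.72 |
| Proposition 3(i), lower bound | Gaussian marginals | 1.28 | 2.33 | 3.09 |

At $\epsilon=0.01$, dropping joint normality enlarges the scaling by about 10%. Conversely, suppose that the radius of the 99% confidence ellipsoid is kept. By Theorems 2 and 3, the supremum of the violation probability, over all systems with $n=m=2$, all sets satisfying (11) and all joint laws, is the solution of $C_\epsilon(\chi_2)=Q_{0.01}(\chi_2)$. This solution is 2.6%, close to the bound of 2.72% given by Corollary 1.

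### 4.2 Ten states and one input

Let $n=10$, $m=1$ and $\epsilon=0.01$. For standard Gaussian marginals, the optimal scaling is $C_{0.001}(\chi_1)=3.55$ for all horizons. Boole's inequality requires $4.42$ at $k=10^3$ and $5.73$ at $k=10^6$, and the Chebyshev value is $31.6$. For Laplace marginals with unit variance, case (A) gives the optimal scaling $(1+\ln1000)/\sqrt2=5.59$.

## 5 Conclusions

The correspondence between robust and probabilistic sets for linear systems has been shown to hold under arbitrary temporal dependence, with a scaling that does not depend on the dynamics or on the horizon. The smallest such scaling has been determined for every origin-symmetric convex disturbance set and every integrable law of the disturbance norm. It has also been determined for Gaussian marginals, when $m$ divides $n$ and $m\epsilon/n\le1/2$. For $m=n$ and small violation levels, arbitrary dependence costs at most a factor $e$ in probability, and this constant is optimal.

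As in Definitions 2 and 3, the guarantees hold at each time separately. The exact Gaussian scaling when $m$ does not divide $n$, and the case of asymmetric disturbance sets, remain open.
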